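# The Price of Oblivious Branching in Project Scheduling with Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract** Branch-and-bound procedures for resource-constrained project scheduling with minimal and maximal time lags record their decisions either as precedence constraints or, obliviously, as bounds on start times. We determine what the second choice can cost. The measure is the smallest number of nodes needed to show that $n$ jobs cannot be completed within a horizon $T$.

If release dates and deadlines are kept and dominated nodes are discarded, every precedence-based enumeration tree with $L$ nodes can be replaced by $(nT)^{O(\log L)}$ oblivious nodes. For $(\log L)^{10}\le T\le 2^{\sqrt L}$ this is optimal up to the constant in the exponent. The lower bound holds on a single machine, even if the temporal constraints and the resource constraints are each propagated perfectly. If only release dates are kept, a tree with $O(n)$ nodes may turn into $2^{\Omega(n/\log n)}$ nodes, for a polynomial horizon and in both directions of time. When both approaches may use dominance, each can be exponentially better than the other. Finally, release dates alone never require more than $T\cdot O(n\log T)^n$ nodes. None of the bounds depends on a complexity assumption.

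## 1 Introduction

In a resource-constrained project, jobs compete for scarce machines or staff, and their start times are linked by minimal and maximal time lags. Minimizing the makespan under these constraints is the problem $PS|temp|C_{\max}$. Even deciding feasibility is strongly NP-hard (Bartusch, Möhring, and Radermacher 1988), and exact methods rely on enumeration. Every such method must eventually show that no feasible schedule ends by the time $T$ one unit below the optimum.

The procedures in the literature differ in what they remember about a decision. Bartusch et al. (1988), De Reyck and Herroelen (1998), and Schwindt (1998) resolve a resource conflict by ordinary or disjunctive precedence constraints, which stay in force in the whole subtree. Fest, Möhring, Stork, and Uetz (1999) only raise release dates. Their nodes are cheap, but the scheme is *oblivious*: the reason for a delay is forgotten, and the conflict may return. They counter this loss of information with dominance rules, and report better results than for the earlier procedures. Constraint propagation approaches also record decisions in the domains of the start times, but maintain deadlines as well (Dorndorf, Pesch, and Phan Huy 2000).

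The same choice arises in clause learning solvers. These can learn about bounds on start times (Ohrimenko, Stuckey, and Codish 2009; Schutt, Feydy, Stuckey, and Wallace 2013) or about the order of jobs (Siala, Artigues, and Hebrard 2015). We refer to Kletzander, Dekker, Schutt, and Stuckey (2026) for recent work on time lags in such solvers.

Comparisons of the two approaches have mostly been experimental. It is known from so-called diamond formulas that learning about the given difference constraints alone can take exponentially many steps on easy instances (Bjørner, Dutertre, and de Moura 2008); see also Robere, Kolokolova, and Ganesh (2018). In the other direction, it is folklore that bounds may creep upwards in unit steps, which costs a factor of order $T$. We are not aware of any earlier result on whether the loss of information can cost more than that.

In this paper, we answer this question. If a node may keep logarithmically many deadlines besides its release dates, every precedence-based tree with $L$ nodes can be simulated with $(nT)^{O(\log L)}$ oblivious nodes (Theorem 1). For $(\log L)^{10}\le T\le2^{\sqrt L}$, there are single-machine instances that need $T^{\Omega(\log L)}$ such nodes (Theorem 3). With release dates alone, the loss can be exponential for a polynomial horizon, and bidirectional planning does not prevent it (Theorem 4). If the precedence-based approach may use dominance too, the two approaches are exponentially incomparable (Theorem 5). For a fixed number of jobs, however, $T^{1+o(1)}$ vectors of release dates always suffice (Theorem 2). The upper bounds assume suitable branching decisions. The lower bounds hold for every search strategy within the rules of Section 2.

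Several ideas are taken from proof complexity. The simulation keeps information only when it enters a small subtree, as in the bound on the width of tree-like resolution by Ben-Sasson and Wigderson (2001); Esteban, Galesi, and Messner (2004) give a related simulation. Turning width into size by encoding each variable is an established method (Ben-Sasson 2009; Garg, Göös, Kamath, and Sokolov 2018). Branching by release dates resembles negative resolution, whose relations to tree-like resolution and to pebbling are studied by Buresh-Oppenheim and Pitassi (2007).

The difficulty specific to scheduling is that jobs conflict only when they run at the same time. We therefore hide a truth value in the order of two jobs, and carry it over an unknown distance in time with only $O(\log T)$ further jobs. This construction and the scaling argument for Theorem 2 are the main new ingredients.

Section 2 defines the two kinds of enumeration, and Section 3 contains the upper bounds. The hard instances are constructed in Section 4 and analyzed in Section 5. Section 6 discusses the scope of the results.

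## 2 Model and Notation

Let $V=\{1,\dots,n\}$ be a set of jobs with positive integral processing times $p_j$. A schedule is an integral vector $S$ of start times. It is *time-feasible* if it satisfies the given time lags $S_j\ge S_i+d_{ij}$, where $i$ or $j$ may be a dummy job $0$ with $S_0=0$. The time lags include $0\le S_j\le T-p_j$ for a *horizon* $T$. We assume that a time-feasible schedule exists. Logarithms are to base 2.

A set of jobs is *forbidden* if it requires more of some resource than is available. No single job is forbidden. A schedule is *resource-feasible* if the jobs of a forbidden set are never all in process at the same time. It is *feasible* if it is also time-feasible. A *minimal delaying alternative* $\mathcal M\to\mathcal N$ of a forbidden set $F$ consists of a maximal non-forbidden subset $\mathcal M$ of $F$ and the set $\mathcal N=F\setminus\mathcal M$.

For every resource-feasible $S$ and every forbidden $F$, there are such an alternative and a job $i\in\mathcal M$ with

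$$S_i+p_i\le S_j\quad\text{for all } j\in\mathcal N. \tag{1}$$

To see this, let $i$ be a job of $F$ that completes first. The jobs of $F$ that start before $S_i+p_i$ are in process together, so they can be extended to a set $\mathcal M$.

**Precedence-based enumeration.** We write $I\prec J$ for the constraint that $\min_{i\in I}(S_i+p_i)\le S_j$ for all $j\in J$. In an *order tree*, every inner node selects a forbidden set $F$, and each of its children adds one constraint. The children are formed by one of three rules:

- one child $\{i\}\prec\{j\}$ for all $i\ne j$ in $F$, where $F$ is a minimal forbidden set (Bartusch et al. 1988);
- one child $\{i\}\prec\mathcal N$ for all $\mathcal M\to\mathcal N$ and $i\in\mathcal M$ (De Reyck and Herroelen 1998);
- one child $\mathcal M\prec\mathcal N$ for all $\mathcal M\to\mathcal N$ (Schwindt 1998).

At a leaf, no time-feasible schedule satisfies the constraints added along its path. By (1), an order tree proves infeasibility. We call it *conflict-driven* if each selected $F$ is the set of jobs in process at some time in the earliest start schedule of the node.

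An *order refutation* is the version with dominance. It is an acyclic digraph whose nodes are labeled with sets of constraints, the root with the empty set. Branchings and sinks are as above. In addition, a node may have a single child whose label is a subset of its own.

**Oblivious enumeration.** A *box* is a set of schedules given by windows $a_j\le S_j\le b_j$, $j\in V$. Let $\Omega$ be the smallest box that contains all time-feasible schedules. A *window refutation* is a finite acyclic digraph whose nodes are labeled with boxes in $\Omega$. The root has label $\Omega$, and every sink has an empty label. At any other node, with box $B$ and release dates $a$, one of the following rules is applied.

- **(S)** *Splitting.* The children are $B\cap\{S_j<t\}$ and $B\cap\{S_j\ge t\}$ for some $j$ and $t$.
- **(R)** *Branching by release dates.* A forbidden set is selected. For each of its minimal delaying alternatives $\mathcal M\to\mathcal N$ there is a child $B\cap\{S_j\ge\min_{i\in\mathcal M}(a_i+p_i)\text{ for all }j\in\mathcal N\}$.
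- **(P)** *Propagation.* The only child is $B\cap\{S_j\ge a_i+d_{ij}\}$ for some time lag.
- **(D)** *Dominance.* The only child contains $B$.
- **(C)** *Consistency test.* The only child contains all time-feasible schedules of $B$, or it contains all resource-feasible schedules of $B$.

A feasible schedule in $B$ lies in some child, by (1) in the case of (R). Hence a window refutation proves infeasibility. Rule (C) includes (P), (D), and every test for the resource constraints alone, even an NP-hard one. A refutation is *plain* if it uses only the first four rules. It is a *release date refutation* if all its non-empty boxes have the same deadlines as $\Omega$.

The branching step of Fest et al. (1999) is (R) followed by (P). Their first dominance rule is (D), and acyclicity excludes what they call cross pruning. Their second dominance rule looks up earlier decisions, so it is not oblivious.

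The model also covers clause learning, provided that all literals are bounds on start times, and that each explanation follows within $\Omega$ from the time lags alone or from the resource constraints alone. Indeed, a clause then excludes a box, an explanation is an application of (C), and a resolution step is (S) followed by (D).

## 3 Recovering the lost information

### 3.1 Replacing precedence constraints by time windows

A box can record that $i$ precedes $j$ by naming a time between the two jobs. Doing so for every decision on a path would cost a factor of $T$ per level of the tree. We show that only few decisions have to be recorded.

Designate one child of every inner node of an order tree as *heavy* and the others as *light*. Let $\rho$ be the largest number of light nodes on a path from the root. If the heavy child always has a largest subtree, then $\rho\le\log L$ in a tree with $L$ nodes.

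**Theorem 1.** *If an instance has an order tree with $L$ nodes, then it has a plain window refutation with $O(L\,(nT)^{\rho+2})$ nodes, and in particular one with $(nT)^{O(\log L)}$ nodes. In each non-empty box, at most $\rho+2$ deadlines differ from those of $\Omega$.*

*Proof.* A *certificate* for $I\prec J$ is a box
$$\{S\in\Omega: S_i+p_i\le t\le S_j\text{ for all }j\in J\},\qquad i\in I,\ 1\le t\le T.$$
A *counter-certificate* is a box
$$\{S\in\Omega: S_j<t\le S_i+p_i\text{ for all }i\in I\},\qquad j\in J,\ 1\le t\le T.$$
There are at most $nT$ boxes of each kind. The constraint holds throughout a certificate and fails throughout a counter-certificate.

A *context* $w$ of a tree node $u$ selects a certificate for the constraint of every light node on the path from the root to $u$. Let $B_w$ be the intersection of these certificates, with $B_\emptyset=\Omega$. Every node has at most $(nT)^\rho$ contexts. Let $e(u)$ be the leaf reached from $u$ along heavy children.

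The refutation consists of two kinds of pieces. It starts with the piece $\mathrm{Check}(e(\text{root}),\emptyset)$.

*The piece* $\mathrm{Check}(u,w)$ exists for every leaf $u$ and every context $w$ of $u$. It starts with $B=B_w$ and repeats the following step until $B$ is empty. The vector $a$ of release dates is a schedule in $B$. It therefore satisfies the time lags that involve job $0$, and the constraints of the light nodes on the path to $u$. Since $u$ is a leaf, one of two cases applies.

- If $a$ violates a time lag, we apply (P) to it.
- Otherwise $a$ violates the constraint $I\prec J$ of a heavy node on the path. Let $u'$ be the parent of that node. Then $a_j<t:=\min_{i\in I}(a_i+p_i)$ for some $j\in J$. We split at $S_j\ge t$ and continue with the upper part. The lower part lies in a counter-certificate $U$ for $I\prec J$. It also lies in $B_{w'}$, where $w'$ is the restriction of $w$ to the path to $u'$. We link it by (D) to the piece $\mathrm{Repair}(u',w',U)$.

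*The piece* $\mathrm{Repair}(u,w,U)$ exists for every inner node $u$, every context $w$ of $u$, and every counter-certificate $U$ for the heavy child of $u$. Let $F$ be the forbidden set selected at $u$. The piece starts with $B=B_w\cap U$ and repeats the following step until $B$ is empty. Choose $i\in F$ such that $t:=a_i+p_i$ is minimal. Split at $S_i\ge a_i+1$ and continue with the upper part. To the lower part, apply (R) with $F$.

Consider a non-empty child of this application, belonging to $\mathcal M\to\mathcal N$. All its schedules satisfy $S_i+p_i=t\le S_j$ for $j\in\mathcal N$. In particular, $i\in\mathcal M$. Under each of the three branching rules, the box therefore lies in a certificate $W$ for some child $c$ of $u$. Since it also lies in $U$, the child $c$ is light. We link the box by (D) to $\mathrm{Check}(e(c),w')$, where $w'$ extends $w$ by $W$.

To see that the digraph is acyclic, order the leaves from left to right with heavy children first. Between two consecutive Check pieces, a path moves from a leaf below the heavy child of some node to a leaf below a light child of the same node. It thus moves strictly to the right.

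Every step within a piece raises a release date, so a piece has at most $nT$ steps. The Check pieces have $O(L(nT)^{\rho+1})$ nodes in total. If $u$ has $q_u$ children, then its forbidden set has at most $q_u$ minimal delaying alternatives. Hence the at most $(nT)^{\rho+1}$ Repair pieces of $u$ have $O(nTq_u)$ nodes each. Since $\sum_u q_u<L$, the bound on the size follows. Finally, the certificates of a context change at most $\rho$ deadlines, and $U$ and the last split change at most one each. □

### 3.2 Dependence on the horizon

Since several conflicts may recur independently of each other, one might expect that $T^{\Omega(n)}$ vectors of release dates can be necessary when $T$ is large. This is not the case. It suffices to refine the windows of one group of tightly linked jobs, and such a group is located by a single point in time.

A *comparison* is an inequality $S_j\ge S_i+c$ with distinct $i,j\in V$ and $c\in\{d_{ij},p_i\}$. A *condition* is either a time lag between two jobs of $V$, or the disjunction of the comparisons $S_j\ge S_i+p_i$ over all $i\neq j$ in a minimal forbidden set. Pairwise intersecting intervals have a common point. Hence a schedule in $\Omega$ is feasible if and only if it satisfies all conditions. We call a box *closed* if all comparisons of some condition are false throughout the box.

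**Lemma 1.** *For an infeasible instance with $T\ge2$, the box $\Omega$ can be divided into non-empty closed boxes by a tree of splittings with $T\cdot O(n\log T)^n$ nodes.*

*Proof.* We use boxes $B=\Omega\cap\prod_j[v_j,v_j+2^{\ell_j})$, where $v_j$ is a multiple of $2^{\ell_j}$. We call $\ell_j$ the *level* of job $j$. For $K\subseteq V$, a condition is *$K$-local* if each of its comparisons is false throughout $B$ or has both jobs in $K$.

The construction proceeds in stages. A stage has a non-empty box $B$ and a set $K$ of jobs of a common level $\ell$, such that no schedule in $B$ satisfies all $K$-local conditions. Initially $B=\Omega$, $K=V$, and $\ell=\lceil\log T\rceil$. If $B$ is closed, we stop. This happens at the latest for $\ell=0$, when all comparisons within $K$ are constant on $B$.

Otherwise put $\Delta=2^\ell$. Join $i,j\in K$ by an edge if $|v_j-v_i-c|<3\Delta$ for some comparison $S_j\ge S_i+c$. Consider a $K$-local condition none of whose comparisons is true throughout $B$. We claim that it is $K'$-local for a connected component $K'$.

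Each of its non-constant comparisons has both jobs in $K$ and satisfies $|v_j-v_i-c|<\Delta$, so it yields an edge. It remains to consider two non-constant comparisons on disjoint pairs $(i,j)$ and $(k,l)$ of a forbidden set. Write $g_{ij}=v_j-v_i-p_i$. The comparisons for $(i,l)$ and $(k,j)$ are not true throughout $B$, so $g_{il}<\Delta$ and $g_{kj}<\Delta$. On the other hand,
$$g_{il}+g_{kj}=g_{ij}+g_{kl}>-2\Delta.$$
Thus $|g_{il}|<3\Delta$, and $i$ and $l$ are adjacent. This proves the claim.

Within $B$, the truth of a $K'$-local condition depends only on the jobs in $K'$. If the $K'$-local conditions could be satisfied in $B$ for each component separately, we could combine the solutions and satisfy all $K$-local conditions. So there is a component $K'$ for which this is impossible. We halve the intervals of all jobs in $K'$, which takes fewer than $2^n$ splittings. Each non-empty part starts a new stage with the set $K'$.

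We now count the stages whose box is not closed. Each is determined by its numbers $v_j$ and $\ell_j$. Let $K_\ell\subseteq K_{\ell+1}\subseteq\cdots$ be the components chosen at this stage and its ancestors, indexed by level. Jobs in none of them have $v_j=0$. List the other jobs, starting with some $j_0\in K_\ell$, then the rest of $K_\ell$, then the rest of $K_{\ell+1}$, and so on. By connectivity, this can be done so that a job $j\neq j_0$ listed with $K_r$ was adjacent, at the stage of level $r$, to an earlier job $i$ of the list.

Since that stage, $v_i$ and $v_j$ have grown by less than $2^r$. Moreover, $\ell_j\ge r-1$. Hence
$$|v_j-v_i-c|<8\cdot2^{\ell_j}\quad\text{for some } c\in\{d_{ij},\,p_i,\,-d_{ji},\,-p_j\}.$$
Given $v_i$, $c$, and $\ell_j$, this leaves at most 16 values for $v_j$. The stage is therefore described by $v_{j_0}<T$ and by one of $O(n\log T)$ choices for each job. The lemma follows. □

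**Theorem 2.** *Every infeasible instance with $T\ge 2$ has a plain release date refutation with $T\cdot O(n\log T)^n$ nodes.*

*Proof.* For each node of the tree of Lemma 1, create a node with the same release dates and with the deadlines of $\Omega$. An inner tree node has the same release dates as its lower child, and we link the two by (D).

Consider a leaf with windows $[a_j,b_j]$. We apply (P) or (R) to the condition that closes it. This gives at most $n$ children, and in each of them the release date of some job $j$ exceeds $b_j$. If such a child is not empty, then $b_j$ is not the deadline of $j$ in $\Omega$. So some ancestor was split at $S_j\ge b_j+1$, and the leaf lies in its lower part. We link the child by (D) to the node of the upper part. All links lead forward in the depth-first order that visits lower parts first, so there is no cycle. □

## 4 A family of hard instances

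### 4.1 Switches, ladders, and clause gadgets

Let $\Phi$ be an unsatisfiable formula in conjunctive normal form with $m$ clauses, each having one to three literals on distinct variables. Let $h\ge1$ be an integer and $H=2^{h+4}$. We construct a single-machine instance $I(\Phi,h)$.

The jobs are grouped into *gadgets* $g=1,2,\dots$. The *position* of a job $j$ of gadget $g$ is $S_j-3Hg$. Time lags confine all positions to $[-H,H]$. No job is longer than $H$, so different gadgets never overlap in a time-feasible schedule. Time lags can also bound or prescribe the difference between any two positions.

A *switch of stroke $s$* is a gadget with two jobs of length $s$ whose positions differ by at most $s$. It is free of conflict exactly if the difference is $\pm s$. A precedence constraint between its jobs fixes the sign. Constraints of this form are familiar from the embedding of weighted graphs on a line (Saxe 1979).

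Every variable of $\Phi$ has a switch of stroke 1 with positions $x_0$ and $y_0$. We read $x_0-y_0=1$ as true and $x_0-y_0=-1$ as false.

Every occurrence of the variable in a clause has a *ladder* with steps $k=1,\dots,h$. Step $k$ consists of three switches:

- a *rung* of stroke 1, with positions $x_k$ and $y_k$;
- a *rail* of stroke $2^k$, whose positions are required to equal $x_{k-1}$ and $x_k$;
- a rail of stroke $2^k$, whose positions are required to equal $y_{k-1}$ and $y_k$.

The switch of the variable serves as rung 0. If rungs $k-1$ and $k$ and both rails of step $k$ are free of conflict, then

$$x_k-y_k=x_{k-1}-y_{k-1}, \tag{2}$$

since the difference of the two sides lies in $\{0,\pm2\}\cap\{0,\pm2^{k+1}\}$.

Finally, consider a clause with literals numbered $r=1,\dots,q$, the negative ones first. We require that the positions $y_h$ of its ladders are equal, and call their common value $f$. The *clause gadget* consists of the following jobs.

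- Literal $r$ has a unit job at position $x_h+6r+1$ if it is positive, and at $x_h+6r-1$ if it is negative. Here $x_h$ belongs to the ladder of that literal.
- There are unit jobs at the positions $f+6r+3$ for $1\le r<q$.
- A *probe* of length 3 has its position in $[f+4,f+6q]$.

The job of a false literal $r$ is at $f+6r$. The job of a true literal is at $f+6r\pm2$, which leaves room for the probe at $f+6r-1$. If all literals are false, the unit jobs are at $f+6,f+9,\dots,f+6q$, and the probe overlaps one of them.

The number of jobs satisfies $6mh\le n\le30mh$. As the horizon we may take any $T\ge3Hn=48n2^h$.

### 4.2 Branching by precedence constraints

A *decision tree* for $\Phi$ queries variables, none of them twice on a path, until a clause is falsified. An order tree can follow these queries and then move the answers along the ladders. It never has to determine where the rungs are located.

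**Lemma 2.** *If $\Phi$ has a decision tree with $s$ nodes, then $I(\Phi,h)$ has a conflict-driven order tree with $O(sh)$ nodes. If the inner nodes of the decision tree form a path, the heavy children can be chosen such that $\rho=O(1)$. If $\Phi$ has a resolution refutation with $s$ clauses, then $I(\Phi,h)$ has an order refutation with $O(s+mh)$ nodes.*

*Proof.* In a time-feasible schedule, the unit jobs of a clause gadget have distinct positions. So every conflict consists of two jobs, and the three branching rules coincide on it.

We first observe how to finish a node. Suppose there are $c$ pairs of jobs such that one of the pairs overlaps in every time-feasible schedule that satisfies the constraints of the node. Then we repeatedly branch on such a pair that overlaps in the earliest start schedule. No pair is used twice on a path, so this gives a conflict-driven subtree of depth at most $c$.

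Now follow the decision tree by branching on the switches of the variables. When a clause is falsified, treat its ladders one after the other, and in each of them branch on the rungs $1,\dots,h-1$. If rung $k$ receives a different sign than rung $k-1$, then by (2) the observation applies to the two rails of step $k$. Otherwise we continue. At the end, the observation applies with $c\le14$ to the last steps of the ladders and the pairs formed by the probe and the unit jobs.

Thus a falsified clause costs $O(h)$ nodes. If the child in which we continue is taken as heavy, every path in this part contains $O(1)$ light nodes. This gives the claims on the size and on $\rho$.

It remains to check that a rung, including rung 0, is in conflict when we branch on it outside the subtrees of the observation. At such a node, only rungs with index less than $h$ have received constraints. Put the later job of each of these rungs at position $-H+1$, all other jobs of rungs at $-H$, and all probes at $-H+4$. This determines a time-feasible schedule that satisfies the constraints of the node. Hence both jobs of every other rung are at $-H$ in the earliest start schedule.

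For the last statement, represent a clause of the resolution refutation by the constraints on the switches of its variables that falsify it. A resolution step becomes a branching on the switch of the resolved variable, followed by dominance. The clauses of $\Phi$ are treated as above. □

### 4.3 Placing the ladders at random

We next describe a family of schedules that few boxes can tell apart. For every variable $z$ and every clause $C$, choose $\xi_z$ and $\xi_C$ independently and uniformly from $\{0,\dots,2^{h-1}-1\}$. In the ladder from $z$ to $C$, put $y_0=4\xi_z$ and $y_h=4\xi_C+2$.

Every odd number of absolute value less than $2^h$ has a unique representation $\sum_{k=1}^h\varepsilon_k2^{k-1}$ with $\varepsilon_k=\pm1$. We apply this to $(y_h-y_0)/2$ and set $y_k=y_{k-1}+\varepsilon_k2^k$. Then

$$|y_k-4\xi_z|\le2^{k+1}-2\qquad\text{and}\qquad y_k\equiv4\xi_C+2\pmod{2^{k+1}}. \tag{3}$$

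For a truth assignment $\alpha$, we define a schedule $\sigma(\alpha)$. It has $x_k=y_k+1$ on the ladders of true variables and $x_k=y_k-1$ on the others. The probe of a clause is at $f+6r-1$, where $r$ is chosen as follows.

- If a positive literal is true, $r$ is the last such literal.
- Otherwise, if a negative literal is true, $r$ is the first such literal.
- Otherwise, $r$ is the last negative literal, or $r=1$ if there is none.

Since the negative literals come first, $r$ does not decrease when a variable changes from false to true. The following properties are immediate from the construction.

**(a)** The schedule $\sigma(\alpha)$ is time-feasible, and each start time is non-decreasing in $\alpha$.

**(b)** The start times in a switch depend on one variable, and those in a clause gadget on the variables of the clause. All switches are free of conflict, and so is the gadget of every clause satisfied by $\alpha$.

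**(c)** Suppose that each gadget $g$ is given an assignment $\alpha^g$ under which it is free of conflict. The *patched* schedule, which copies $\sigma(\alpha^g)$ on the jobs of $g$, is resource-feasible. It lies in every box that contains all $\sigma(\alpha^g)$.

**(d)** Suppose that (R) is applied with a set $F$ to a box containing $\sigma(\alpha)$, and that the earliest gadget meeting $F$ is free of conflict. Let $i$ be the first job of $F$ in this gadget. Then $\sigma(\alpha)$ lies in the child for $\{i\}\to F\setminus\{i\}$.

Each job has a *base* and an *owner*. A job of a switch with position $x_k$ or $y_k$ has base $y_k$. Its owner is the variable of the ladder if $k\le h/2$, and the clause otherwise. The jobs of a clause gadget have base $f$ and are owned by the clause. The position of a job minus its base lies in $[-1,20]$, and depends only on the at most three variables of the owner.

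A job $j$ is *sensitive* in a non-empty box $B$ if its window contains $\sigma_j(\alpha)$ for some but not all $\alpha$. Let $X(B)$ be the set of variables of the owners of sensitive jobs, and let $X(\emptyset)=\emptyset$. For every job $j$, whether $\sigma_j(\alpha)$ lies in its window depends only on the values of $\alpha$ on $X(B)$.

**Lemma 3.** *Let $2^h\ge(84n)^4$, and let $w\ge1$ be an integer. For every family of fewer than $2^{hw/4}$ boxes, the numbers $\xi$ can be chosen such that $|X(B)|\le3(w-1)$ for all boxes $B$ of the family.*

*Proof.* Fix a box. If a job is sensitive, one end of its window separates two of its possible start times. This restricts its base to at most 42 values, which depend only on the box and the job.

Suppose that the base is $y_k$, where $k=h$ for a clause gadget. If $k\le h/2$, then by (3) each value leaves at most $2^k$ possibilities for $\xi_z$. If $k>h/2$, each value determines $\xi_C$ modulo $2^{k-1}$. In both cases, the job can be sensitive only if the random number of its owner lies in a fixed set of probability at most $42\cdot2^{1-h/2}$.

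Different owners have independent random numbers. The probability that there are $w$ sensitive jobs with distinct owners is therefore at most $(84n2^{-h/2})^w\le2^{-hw/4}$. A union bound over the family completes the proof. □

## 5 Limits of oblivious branching

### 5.1 Release dates and deadlines

The *width* of a resolution derivation is the largest number of literals in one of its clauses.

**Lemma 4.** *Let $2^h\ge(84n)^4$, and let $w\ge1$ be an integer. If $\Phi$ has no resolution refutation of width at most $6w$, then every window refutation of $I(\Phi,h)$ has at least $2^{hw/4}$ nodes.*

*Proof.* Following Atserias and Dalmau (2008), call a partial assignment *admissible* if it falsifies no clause that can be derived from $\Phi$ in width at most $6w$. The empty assignment is admissible, and so is every restriction of an admissible one. An admissible assignment $\pi$ on at most $6w$ variables has an admissible extension to any further variable. Otherwise, the clauses falsified by the two extensions would have a resolvent of width at most $6w$ that is falsified by $\pi$.

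Suppose there is a smaller refutation, and fix $\xi$ according to Lemma 3. We say that $\pi$ *fits* a box if the box contains $\sigma(\alpha)$ for all completions $\alpha$ of $\pi$. We walk through the refutation and maintain an admissible $\pi$ with domain $X(B)$ that fits the current box $B$. By (a), we can start at the root with the empty assignment.

For a splitting of job $j$, we extend $\pi$ to the variables of the owner of $j$. This determines $\sigma_j$, so $\pi$ fits a child. For rule (R), we extend $\pi$ to the variables of the earliest gadget that meets the forbidden set. Since $\pi$ falsifies no clause, it fits a child by (b) and (d). In both cases we then extend $\pi$ to $X(B')$, where $B'$ is that child.

For rule (C), which includes (P) and (D), we extend $\pi$ to $X(B')$ for the only child $B'$. If $B'$ contains all time-feasible schedules of $B$, then $\pi$ fits $B'$ by (a). Otherwise $B'$ contains all resource-feasible schedules of $B$. Since $\pi$ falsifies no clause, every gadget $g$ is free of conflict under some completion $\alpha^g$. By (c), the patched schedule lies in $B$, and hence in $B'$. Thus every job lies in its window of $B'$ under some completion of $\pi$. Since $\pi$ is defined on $X(B')$, the same holds under all completions.

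Finally we restrict $\pi$ to $X(B')$. At most $6w-3$ variables were assigned at any time, so all extensions could be chosen admissible. The walk never reaches an empty box, which is impossible in a finite acyclic digraph. □

Ben-Sasson and Wigderson (2001) have shown that there is a constant $\delta>0$ with the following property. For all large $k$, some unsatisfiable formula with $k$ variables and $6k$ clauses of three literals has no resolution refutation of width at most $\delta k$. In fact, a random formula will do. These formulas show that the exponent in Theorem 1 has the right order.

**Theorem 3.** *There is a constant $c>0$ such that the following holds for all sufficiently large $L$ and all $T$ with $(\log L)^{10}\le T\le2^{\sqrt L}$. Some single-machine instance with horizon $T$ and at most $T$ jobs has a conflict-driven order tree with at most $L$ nodes, while each of its window refutations has at least $T^{c\log L}$ nodes.*

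*Proof.* Take the above formula with $k=\lfloor\frac14\log L\rfloor$, and let $h=\lfloor\frac12\log T\rfloor$. Then
$$n\le180kh\le23\,T^{1/10}\log T.$$
If $L$ is large, then so is $T$. Hence $2^h\ge(84n)^4$ and $T\ge48n2^h$. By Lemma 2, querying all variables gives an order tree with $O(2^kh)=O(L^{3/4})$ nodes. Lemma 4 with $w=\lfloor\delta k/6\rfloor$ gives the lower bound $2^{hw/4}=T^{\Omega(\log L)}$. □

In the remainder of this section we use $h=\lceil5\log m\rceil$ and $T=48n2^h$. For large $m$, this gives $2^h\ge(84n)^4$, $n=\Theta(m\log m)$, and $T=O(n^6)$.

### 5.2 Release dates alone and bidirectional planning

Fest et al. (1999) also run their procedure on the *reversed instance*, which results from replacing every $S_j$ by $T-p_j-S_j$. We show that running in both directions cannot replace the few deadlines used in Theorem 1.

In the *pebble game* on an acyclic digraph, a pebble may be placed on a vertex if all its predecessors carry pebbles. Pebbles may be removed at any time, and initially there are none. For infinitely many $k$, Paul, Tarjan, and Celoni (1977) construct a digraph with $k$ vertices and in-degree at most 2 in which $\Omega(k/\log k)$ pebbles are needed simultaneously to reach a certain vertex $s$.

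**Theorem 4.** *For infinitely many $n$, there is a single-machine instance with $n$ jobs and horizon $O(n^6)$ that has a conflict-driven order tree with $O(n)$ nodes and a plain window refutation of polynomial size. Every release date refutation of this instance, and of the reversed instance, has $2^{\Omega(n/\log n)}$ nodes.*

*Proof.* Take the above digraph. For each vertex $v$, the formula $\Phi$ has variables $z_v$ and $z'_v$ and the two clauses
$$z_v\vee\bigvee_u\neg z_u\qquad\text{and}\qquad\neg z'_v\vee\bigvee_u z'_u,$$
where $u$ ranges over the predecessors of $v$. It also has the clause $\neg z_s\vee z'_s$.

Query the variables in topological order. A clause is falsified as soon as some $z_v$ is false or some $z'_v$ is true. If this never happens, the last clause is falsified. The inner nodes of this decision tree form a path, so Lemma 2 and Theorem 1 give the two upper bounds.

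Choose an integer $w=\Omega(k/\log k)$ such that $s$ cannot be reached with $6w$ pebbles. Suppose there is a release date refutation with fewer than $2^{hw/4}$ nodes, and fix $\xi$ according to Lemma 3. For a set $P$ of vertices, let $\sigma(P)$ be the schedule of the assignment in which exactly the variables $z_v$ with $v\in P$ are true.

We walk through the refutation and maintain a set $P$ with the following properties: $\sigma(P)$ lies in the current box $B$, we have $|P|<3w$, and $P$ is a configuration that can be reached with $6w$ pebbles. In particular, $s\notin P$. We start with $P=\emptyset$.

Let $P^+$ consist of $P$ and all vertices whose predecessors are in $P$. The only clauses that the assignment of $P$ can falsify are those of the first kind, for vertices $v\in P^+\setminus P$. Each of them is satisfied by adding $v$. So every gadget $g$ is free of conflict for some $P^g$ with $P\subseteq P^g\subseteq P^+$. As $B$ has the deadlines of $\Omega$, property (a) gives $\sigma(P^g)\in B$.

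It follows that some child $B'$ contains a schedule $S^*\le\sigma(P^+)$:

- for rule (R), take $\sigma(P^g)$ for the earliest gadget $g$ that meets the forbidden set, and use (d);
- for a test of the resource constraints, take the patched schedule of the sets $P^g$, and use (c);
- in all other cases, take $\sigma(P)$.

Since $B'$ also has the deadlines of $\Omega$, it contains $\sigma(P^+)$. Hence it contains $\sigma(P')$ for $P'=\{v\in P^+:z_v\in X(B')\}$, and $|P'|<3w$. We get from $P$ to $P'$ by first pebbling $P'\setminus P$ and then clearing $P\setminus P'$. This uses fewer than $6w$ pebbles. The walk therefore never ends, a contradiction. So at least $2^{hw/4}=2^{\Omega(k)}=2^{\Omega(n/\log n)}$ nodes are needed.

For the reversed instance, let $P$ stand for the assignment in which exactly the variables $z'_v$ with $v\in P$ are false. The reversed start times are then non-decreasing in $P$. Time-feasibility, properties (b)–(d), and Lemma 3 carry over to the reversed schedules. The same argument applies, now with the clauses of the second kind. □

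### 5.3 Dominance in both approaches

Theorem 1 does not extend from order trees to order refutations. For completeness, we also give the converse separation, which is a scheduling version of the diamond formulas mentioned in the introduction.

**Theorem 5.** *(i) For infinitely many $n$, there is a single-machine instance with $n$ jobs and horizon $O(n^6)$ that has an order refutation of polynomial size, while every window refutation has $2^{\Omega(n^{1/3})}$ nodes.*

*(ii) For every even $n$, there is an instance with $n$ unit jobs on $n/2$ dedicated machines and horizon $n-1$ that has a plain release date refutation with $O(n)$ nodes, while every order refutation has at least $2^{n/2}$ nodes.*

*Proof.* (i) Bonet and Galesi (2001) give formulas with $m=\Theta(k^3)$ clauses of at most three literals that have resolution refutations of polynomial size, but require width $\Omega(k)$. Lemma 2 gives the order refutation. Lemma 4 gives the lower bound $2^{\Omega(k\log k)}$, and $n=\Theta(k^3\log k)$.

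(ii) Take $k=n/2$ pairs of jobs, each pair on its own machine. Both jobs of pair $r$ precede both jobs of pair $r+1$. Let $B_r$ consist of the schedules in $\Omega$ in which both jobs of pair $r$ start at time $2r-2$ or later. Then $B_1=\Omega$. Apply (R) to pair $r$ in $B_r$. For $r<k$, both children lie in $B_{r+1}$ after two applications of (P). For $r=k$, both are empty. This gives $O(n)$ nodes.

There are $2^k$ schedules of length $2k$ that process the jobs one at a time and respect the precedences. By (1), each of them satisfies the constraints of some sink of a given order refutation. Suppose that two of them share a sink and differ in pair $r$. Their point-wise minimum also satisfies the precedences and all constraints $I\prec J$ of the sink. In this minimum, no job starts at time $2r-1$. Moving all later jobs one unit to the left preserves these constraints and meets the horizon $2k-1$. This contradicts the definition of a sink. □

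## 6 Concluding Remarks

The information lost by resolving conflicts through release dates cannot, in general, be recovered at polynomial cost by acyclic dominance between vectors of release dates. A few deadlines per node reduce the loss against precedence-based trees to $(nT)^{O(\log L)}$, and in the range of Theorem 3 the order of this exponent cannot be improved. Theorem 5 gives a formal reason for letting a solver learn about both the bounds and the order of jobs.

Our lower bounds do not cover domains with holes, auxiliary variables, preprocessing that adds time lags, or rules that discard feasible schedules by shifting arguments. Also, the small order trees choose freely among the conflicts of the earliest start schedule, whereas implementations usually take the first one. We do not know whether the separations persist under that rule, or for projects without maximal time lags.
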